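\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\md}{\mathrm d}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Infinite-Horizon Stochastic Recursive Differential Games with Non-Convex Superlinear Generators:\\ The Critical Growth of the Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
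\maketitle

\begin{abstract}
We consider non-autonomous zero-sum stochastic recursive differential games on an infinite horizon, with a discount rate bounded away from zero. For Lipschitz data, payoffs bounded in the state, and dynamics satisfying a dissipativity-type condition, Huang and Wei identified the value functions as the unique bounded viscosity solutions of the HJBI equations. We remove the dissipativity-type condition and allow unbounded payoffs together with generators of order $p\in(1,2]$ in $z$, without convexity. The generator is continuous, nonincreasing in $y$, and locally Lipschitz in $z$ with constant of order $|z|^{p-1}$. When $p=2$, a local modulus in $x$ is also required.

Let $q=p/(p-1)$. For bounded, locally Lipschitz and possibly degenerate state coefficients, we prove that the value functions are deterministic and are the unique viscosity solutions of growth $o((t+|x|)^q)$, provided that the running payoff grows at most like a small multiple of $|x|^{q-2}$, or of $\log|x|$ when $p=2$. Unbounded state coefficients are covered by replacing $|x|$ with a Lyapunov function. Both growth rates are optimal. In particular, for every $p$ we construct a smooth uniformly elliptic equation in the plane whose payoff has at most the critical growth, with a larger constant, and which has two classical solutions of that growth.
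\end{abstract}

\section{Introduction}

The value of a zero-sum stochastic differential game is expected to solve a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation, and to be singled out by it. Fleming and Souganidis \cite{FS} proved this in the viscosity sense. Buckdahn and Li \cite{BL} extended their theorem to recursive payoffs, defined by backward stochastic differential equations (BSDEs) with Lipschitz generators. On an infinite horizon, strict monotonicity of the generator takes the place of the terminal condition. See Briand and Hu \cite{BH98} and Royer \cite{Ro} for the BSDEs, and Buckdahn, Li and Zhao \cite{BLZ} for autonomous games.

Huang and Wei \cite{HW} treated time-dependent coefficients and a discount rate $\rho(t)\ge\rho_0>0$. Their main theorem states that the lower value function is deterministic and is the unique bounded continuous viscosity solution of its HJBI equation. They assume that the state coefficients $b,\sigma$ are bounded and Lipschitz and satisfy a dissipativity-type inequality. Their generator $g$ is Lipschitz in $(x,y,z)$ and nonincreasing in $y$, and the running payoff $g(t,x,0,0,u,v)$ is bounded by $\beta_1(t)+\beta_2$ with $\beta_1$ integrable. Luo, Wei and Wen \cite{LWW} then considered jumps and payoffs of linear growth, replacing monotonicity and dissipativity by time-integrability of the Lipschitz constants. On a finite horizon, Wang and Xing \cite{WX} allowed generators that are monotone and non-Lipschitz in $y$. In all these works the generator is Lipschitz in $z$.

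Superlinear dependence on $z$ arises from risk sensitivity and model ambiguity, and it has been studied mainly in two regimes. For bounded solutions, convexity is unnecessary up to quadratic growth, by the work of Barles and Murat \cite{BM} and Kobylanski \cite{Ko}; see \cite{HRZ} for an application to games. For unbounded solutions, the main uniqueness results use convexity in $z$ or a variant of it. We refer to Briand and Hu \cite{BH08} and Fan and Hu \cite{FH} for BSDEs, and to Da Lio and Ley \cite{DL06,DL11} and Koike and Ley \cite{KL} for PDEs. For a convex nonlinearity of order $p$, the natural scale of both data and solutions is $|x|^q$, where $q=p/(p-1)$. Some non-convex problems are solved in \cite{DL06,KL,BR,FHT}, under additional structure of the generator or of the data.

This leaves the question of how fast the payoff may grow when no such structure is available. We answer it for the game of \cite{HW}. For $1<p\le2$, our main conditions are
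\begin{gather*}
|g(t,x,y,z,u,v)-g(t,x,y,z',u,v)|\le L(1+|z|+|z'|)^{p-1}|z-z'|,\\
|g(t,x,0,0,u,v)|\le\beta_1(t)+\beta_2+\beta_3\Theta(r(t,x)),\qquad
\Theta(r)=\begin{cases}r^{q-2},&p<2,\\ \log r,&p=2.\end{cases}
\end{gather*}
Here $r$ is a Lyapunov function of the dynamics, and one can take $r=t+(1+|x|^2)^{1/2}$ if $b,\sigma$ are bounded. The full assumptions are (C1)--(C4) below.

If $\beta_3$ does not exceed a positive structural constant, the value functions are deterministic and are the unique viscosity solutions of growth $o(r^q)$ (Theorem \ref{main}). Comparison holds for semicontinuous functions (Theorem \ref{comparison}). The main theorem of \cite{HW} is contained in the case $\beta_3=0$. Without the restriction on $\beta_3$, uniqueness fails for both the HJBI equation and the BSDE, even when the state is a planar Brownian motion and $g$ is smooth (Theorem \ref{sharp}). Thus giving up convexity lowers the critical exponent of the payoff from $q$ to $q-2$. To our knowledge this threshold has not appeared in the literature on these equations. We do not treat jumps, and our results do not contain those of \cite{LWW,WX}.

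The exponent has a simple heuristic explanation when $p<2$. A solution of size $m$ can have a gradient of order $m^{1/(2-p)}$ inside a thin layer. Along the layer, the equation for the difference of two solutions has a drift of order $m^{(p-1)/(2-p)}$. Discounting can compensate for a drift of small linear growth, and this gives $m\approx|x|^{q-2}$.

The proof compares a subsolution $w_1$ and a supersolution $w_2$ through an expression of the form
\[
w_1+\delta\Phi(w_1)-w_2-\delta r^{2q-2},
\]
with $\Phi$ even and convex. Changing the unknown to gain a term quadratic in $z$ is the idea of \cite{BM,Ko}, and power barriers are used in \cite{DL11,KL}. The new point is to give both perturbations the same size $\delta$, and to use the power $2q-2$, for which the gain from the first pays for the error from the second. As in \cite{HW}, we reach the game by truncation, without a dynamic programming principle on the infinite interval. The truncated games are still superlinear. We enclose them between Lipschitz games by the exponential transformation and monotone approximation of \cite{Ko}.

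Section 2 proves the two basic inequalities and the well-posedness of the BSDE. Section 3 characterizes the value functions. Section 4 contains the counterexamples.

\section{BSDEs with Superlinear Generators and Unbounded Payoffs}

Let $B$ be the $d$-dimensional Brownian motion on the Wiener space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F$. Let $U,V$ be nonempty compact metric spaces, and write $a=(u,v)\in A:=U\times V$. Gradients are row vectors, and $\jp{x}=(1+|x|^2)^{1/2}$. The coefficients $b(t,x,a)\in\R^n$, $\sigma(t,x,a)\in\R^{n\times d}$ and $g(t,x,y,z,a)\in\R$ are defined for $t\ge0$, $x\in\R^n$, $y\in\R$, $z\in\R^d$ and $a\in A$. We set
\[
\cL^a\varphi=\tfrac12\tr\big(\sigma\sigma^\top(t,x,a)D^2\varphi\big)+D\varphi\,b(t,x,a).
\]
Fix $p\in(1,2]$, and put
\[
q=\frac p{p-1},\qquad k=2q-2=\frac2{p-1},\qquad
\Theta(r)=\begin{cases}r^{q-2},&p<2,\\ \log r,&p=2,\end{cases}\quad r\ge1.
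\]
The following conditions are in force in Sections 2 and 3.

\begin{itemize}
\item[\bf(C1)] The discount rate $\rho$ is continuous on $[0,\infty)$, and $\rho\ge\rho_0>0$.

\item[\bf(C2)] The functions $b,\sigma$ are continuous, and are Lipschitz in $x$ uniformly on compact sets of $(t,x,a)$. There are $K\ge1$ and $r_0\in C^2(\R^n;[1,\infty))$, with $r_0(x)\to\infty$ as $|x|\to\infty$, such that $r(t,x):=t+r_0(x)$ satisfies
\[
\partial_tr+\cL^ar\le K,\qquad|Dr\,\sigma|\le K\qquad\text{for all }(t,x,a).
\]

\item[\bf(C3)] The function $g$ is continuous and nonincreasing in $y$, and
\[
|g(t,x,y,z,a)-g(t,x,y,z',a)|\le L(1+|z|+|z'|)^{p-1}|z-z'|.
\]
If $p=2$, we also assume that for each $R$ there is a modulus $\omega_R$ such that, for $t,|x|,|x'|,|y|\le R$,
\begin{equation}\label{modulus}
|g(t,x,y,z,a)-g(t,x',y,z,a)|\le\omega_R(|x-x'|)(1+|z|^2).
\end{equation}

\item[\bf(C4)] There are a nonnegative $\beta_1\in L^1(0,\infty)$ and constants $\beta_2,\beta_3\ge0$ such that
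\[
|g(t,x,0,0,a)|\le\beta_1(t)+\beta_2+\beta_3\Theta(r(t,x)).
\]
\end{itemize}

If $\sigma$ is bounded and $x\cdot b\le C\jp{x}$, one can take $r_0=\jp{x}$. If $b,\sigma$ have linear growth, one can take $r_0=1+\log\jp{x}$. For $p<2$, \eqref{modulus} holds automatically, because $g/(1+|z|^2)$ is continuous and tends to zero as $|z|\to\infty$, locally uniformly in the other variables.

It is convenient to include the discount in the generator, so we put
\[
f(t,x,y,z,a)=g(t,x,\rho(t)y,z,a)-\rho(t)y.
\]
Then $f$ satisfies (C3), the function $f+\rho_0y$ is nonincreasing in $y$, and
\begin{equation}\label{sign}
\sgn(y)f(t,x,y,z,a)\le-\rho_0|y|+|g(t,x,0,0,a)|+L(|z|+|z|^p).
\end{equation}
Given $(t,x)$ and a progressively measurable $A$-valued process $(a_s)_{s\ge t}$, consider
\begin{align}
\md X_s&=b(s,X_s,a_s)\,\md s+\sigma(s,X_s,a_s)\,\md B_s,\qquad X_t=x,\label{SDE}\\
\md Y_s&=-f(s,X_s,Y_s,Z_s,a_s)\,\md s+Z_s\,\md B_s,\qquad s\ge t.\label{BSDE}
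\end{align}
For $R>r(t,x)$, let $\tau_R=\inf\{s\ge t:r(s,X_s)\ge R\}$. The set $\{r\le R\}$ is compact, and $\tau_R\le R$. By It\^o's formula, $R\,\mathbb P(\tau_R\le T)\le r(t,x)+KT$. Hence \eqref{SDE} has a unique global solution, and $\tau_R\uparrow\infty$.

A solution of \eqref{BSDE} is a pair with $Y$ continuous and adapted and $Z$ progressively measurable with locally square integrable paths. We call it \emph{admissible} if $|Y_s|\le\pi(r(s,X_s))$ for all $s\ge t$, a.s., for some deterministic nondecreasing function $\pi$ with $\pi(R)=o(R^q)$. In particular, every solution with $Y$ bounded is admissible.

We shall use two elementary facts. First, for nondecreasing $F\in C^2$, (C2) gives
\begin{equation}\label{gauge}
(\partial_t+\cL^a)F(r)\le KF'(r)+\tfrac12K^2|F''(r)|,\qquad|D(F(r))\,\sigma|\le KF'(r).
\end{equation}
Second, for $R>\min r_0$ and $\varepsilon>0$ there is a smooth function $\gamma=\gamma_{R,\varepsilon}\ge0$ such that
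\begin{equation}\label{gamma}
\int_t^\infty\gamma\le\int_t^\infty\beta_1+\varepsilon\quad(t\ge0),\qquad
|g(t,x,0,0,a)|\le\gamma(t)+\beta_2+\beta_3\Theta(r)\quad\text{on }\{r\le R\}.
\end{equation}
Indeed, the maximum $\gamma_0(t)$ of $(|g(t,x,0,0,a)|-\beta_2-\beta_3\Theta(r))^+$ over $r_0(x)\le R$ and $a\in A$ is continuous and at most $\beta_1(t)$. Take any smooth $\gamma$ with $\gamma_0\le\gamma\le\gamma_0+\varepsilon e^{-t}$.

We begin with a barrier. Write $\kappa=2\beta_3/\rho_0$. A constant is called \emph{structural} if it depends only on $(p,K,L,\rho_0)$.

\begin{lemma}\label{barrier}
There are structural constants $M,\varepsilon_0>0$ with the following property. If $\kappa\le1$, $0<\varepsilon\le\varepsilon_0$ and $\gamma=\gamma_{R,\varepsilon}$, then
\[
\psi(t,x)=\int_t^\infty\gamma+\frac{\beta_2}{\rho_0}+\kappa(\Theta(r)+M)+\varepsilon(r^q+M)
\]
satisfies
\[
\partial_t\psi+\cL^a\psi+f(t,x,y,D\psi\,\sigma,a)\le-\varepsilon
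\qquad\text{for }r(t,x)\le R,\ y\ge\psi(t,x),\ a\in A.
\]
\end{lemma}

\begin{proof}
We have $\Theta'+|\Theta''|\le Cr^{q-3}$ and $(q-1)p=q$. By \eqref{sign}, \eqref{gauge} and \eqref{gamma}, the left-hand side is at most
\[
\kappa\Big[C(r^{q-3}+r^{q-2p})-\frac{\rho_0}2\Theta(r)-\rho_0M\Big]
+\varepsilon\Big[Cr^{q-1}+(C\varepsilon^{p-1}-\rho_0)r^q-\rho_0M\Big],
\]
with $C$ structural. Choose $\varepsilon_0$ with $C\varepsilon_0^{p-1}\le\rho_0/2$. Both brackets are then bounded above for $r\ge1$, and both are at most $-1$ if $M$ is large.
\end{proof}

Set $\bar\beta=1+\|\beta_1\|_{L^1}$ and
\begin{equation}\label{m}
m(t,x)=\int_t^\infty\beta_1+\frac{\beta_2}{\rho_0}+\kappa\big(\Theta(r(t,x))+M\big),\qquad
\bar m(r)=\bar\beta+\frac{\beta_2}{\rho_0}+\kappa(\Theta(r)+M).
\end{equation}
Thus $m+1\le\bar m(r)$, and $\bar m(r)=o(r^k)$. The next inequality yields uniqueness for both the BSDE and the HJBI equation.

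\begin{lemma}\label{key}
There is a structural constant $\beta_*\in(0,\rho_0/2]$ such that the following holds if $\beta_3\le\beta_*$. There is $N>0$, and for every $\delta>0$ there are a constant $C_\delta$, a $C^2$ bijection $\phi$ of $\R$ and a $C^2$ function $P(t,x)$, with
\[
\phi'>0,\qquad\phi(y)\ge y,\qquad0\le P\le2\delta(r^k+N),
\]
having this property. Whenever
\begin{equation}\label{contact}
y\le\bar m(r),\qquad y'\ge-\bar m(r),\qquad\phi(y)-y'>P(t,x),
\end{equation}
where $r=r(t,x)$, we have $\delta r^k<4\bar m(r)$, and for all $z,z',a$,
\begin{equation}\label{keyineq}
\begin{aligned}
&\partial_tP+\cL^aP+\phi'(y)f(t,x,y,z,a)-\tfrac12\phi''(y)|z|^2-f(t,x,y',z',a)\\
&\qquad\le-\delta(1+|z|^2)+C_\delta|\zeta|^2,\qquad\text{where }\zeta=\phi'(y)z-z'-DP\,\sigma(t,x,a).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Write $\Pi=r^k+N$, $\bar m=\bar m(r)$ and $\mu=1+\bar m/r$. Let $C_1\ge1$ be the structural constant obtained in Step 3. It will not depend on the choices made in Steps 1 and 2.

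\medskip\noindent\emph{Step 1.} We find $\beta_*$, $N$ and a smooth even function $\Phi\ge0$ with $\inf\Phi''>0$ such that, for $r\ge1$, $|y|\le\bar m$ and $\lambda\ge0$,
\begin{gather}
\Phi(y)+\bar m|\Phi'(y)|\le\Pi/8,\label{Phi1}\\
\Big[C_1\big(|\Phi'(y)|\lambda^p+\lambda^2\big)-\tfrac14\Phi''(y)\lambda^2\Big]
+\tfrac12\Phi''(y)\mu^2+\rho_0\bar m|\Phi'(y)|\le\rho_0\Pi/4.\label{Phi2}
\end{gather}

If $p<2$, take $\Phi(y)=4C_1y^2$. Since $c\lambda^p-\lambda^2\le c^{2/(2-p)}$ for $c\ge0$, and $2(q-2)/(2-p)=k$, the bracket in \eqref{Phi2} is at most
\[
C_1(8C_1\bar m)^{2/(2-p)}=C_1(8C_1\kappa)^{2/(2-p)}r^k+o(r^k).
\]
Choose $\beta_*$ so small that the coefficient of $r^k$ is at most $\rho_0/8$. The other terms on the left of \eqref{Phi1} and \eqref{Phi2} are $O(r^{k-2})$.

If $p=2$, take $\Phi(y)=\cosh(8C_1y)$. Then $C_1|\Phi'|$ and $C_1$ are both at most $\Phi''/8$, so the bracket is nonpositive. Choose $\beta_*$ so that $8C_1\kappa\le1$. Then $\Phi,\Phi',\Phi''$ are $O(r)$ for $|y|\le\bar m$. The other terms are therefore $O(r(1+\log r))$, whereas $k=2$.

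In both cases \eqref{Phi1} and \eqref{Phi2} hold once $N$ is large enough.

\medskip\noindent\emph{Step 2.} We define $\phi$ and $P$. Choose $R>\min r_0$ such that $\delta r^k\ge4\bar m(r)$ for $r\ge R$. With $\gamma=\gamma_{R,1}$, let
\[
P=\delta\Big(1+\frac1{\bar\beta}\int_t^\infty\gamma\Big)\Pi,\qquad\text{so that}\quad\delta\Pi\le P\le2\delta\Pi.
\]
Let $y_-<0$ solve $\delta\Phi'(y_-)=-1/2$. Put $\phi(y)=y+\delta\Phi(y)$ for $y\ge y_-$, and extend $\phi$ to a $C^2$ function on $\R$ with $0\le\phi''\le\delta\Phi''$ and $\phi'\ge1/4$. Then $y\le\phi(y)\le y+\delta\Phi(y)$ for all $y$.

Assume \eqref{contact}, and let $\tilde y=y\vee(-\bar m)$. Since $\phi(\tilde y)-y'>P$, \eqref{Phi1} gives $\tilde y-y'>\delta\Pi/2$. In particular $\tilde y>-\bar m$, so $\tilde y=y$. We conclude that
\begin{equation}\label{gap}
|y|\le\bar m,\qquad\delta\Pi/2<y-y'\le2\bar m.
\end{equation}
Thus $\delta r^k<4\bar m$, and $r<R$. By \eqref{gap}, \eqref{Phi1} and \eqref{gauge},
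\begin{equation}\label{small}
\delta|\Phi'(y)|\le\tfrac12,\qquad|DP\,\sigma|\le2kK\delta r^{k-1}\le8kK\mu.
\end{equation}
Hence $y\ge y_-$, so $\phi'(y)=1+\delta\Phi'(y)$ and $\phi''(y)=\delta\Phi''(y)$.

\medskip\noindent\emph{Step 3.} We prove \eqref{keyineq}. We omit the arguments $(t,x,a)$ of $f$, and $C$ denotes structural constants. Put
\[
\lambda=|z|+\mu\ge1,\qquad\hat z=z'+\zeta=z+\delta\Phi'(y)z-DP\,\sigma.
\]
By \eqref{small}, $1+|z|+|\hat z|\le C\lambda$ and $|\hat z-z|\le C\delta(|\Phi'(y)|\lambda+r^{k-1})$. The left-hand side of \eqref{keyineq} is the sum of the following six terms:
\begin{align*}
\partial_tP+\cL^aP&\le-\delta\gamma\Pi/\bar\beta+C\delta r^{k-1},\\
\delta\Phi'(y)f(y,z)&\le\delta|\Phi'(y)|(\gamma+\rho_0\bar m+2L\lambda^p),\\
f(y,z)-f(y,\hat z)&\le C\delta\big(|\Phi'(y)|\lambda^p+\lambda^{p-1}r^{k-1}\big),\\
f(y,\hat z)-f(y,z')&\le C(\lambda+|\zeta|)|\zeta|\le\delta\lambda^2+C_\delta|\zeta|^2,\\
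f(y,z')-f(y',z')&\le-\delta\rho_0\Pi/2,\\
-\tfrac\delta2\Phi''(y)|z|^2&\le-\tfrac\delta4\Phi''(y)\lambda^2+\tfrac\delta2\Phi''(y)\mu^2.
\end{align*}
The second line uses \eqref{sign}, \eqref{gamma} and the fact that $\Phi'(y)$ has the sign of $y$. The fifth uses \eqref{gap}.

The two terms containing $\gamma$ have a nonpositive sum, by \eqref{Phi1} and $\bar m\ge\bar\beta$. Since $(p-1)k=2$, Young's inequality gives
\[
Cr^{k-1}+C\lambda^{p-1}r^{k-1}\le\rho_0r^k/4+C'\lambda^2
\]
with $C'$ structural. Also $1+|z|^2\le\lambda^2$. Hence, for a structural $C_1\ge1$, the left-hand side of \eqref{keyineq} minus its right-hand side is at most
\[
\delta\Big\{C_1\big(|\Phi'(y)|\lambda^p+\lambda^2\big)-\tfrac14\Phi''(y)\lambda^2+\tfrac12\Phi''(y)\mu^2+\rho_0\bar m|\Phi'(y)|-\rho_0\Pi/4\Big\}.
\]
This is nonpositive by \eqref{Phi2}.
\end{proof}

To apply these inequalities to BSDEs we use an elementary maximum principle.

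\begin{lemma}\label{maxprinciple}
Let $\tau\ge t$ be a bounded stopping time, and let $\Xi$ be a bounded It\^o process on $[t,\tau]$ with $\md\Xi_s=-\Delta_s\,\md s+\zeta_s\,\md B_s$. Suppose that $\Xi_\tau\le0$ and that $\Delta\le c|\zeta|^2$ on $\{\Xi>0\}$, for some constant $c>0$. Then $\Xi\le0$ on $[t,\tau]$.
\end{lemma}

\begin{proof}
Fix $s\ge t$, and let $\tau'\le\tau$ be the first time from $s\wedge\tau$ onward at which $\Xi\le0$. By It\^o's formula, $e^{2c\Xi}$ is a bounded local submartingale on $[s\wedge\tau,\tau']$. Therefore $e^{2c\Xi_{s\wedge\tau}}\le\E[e^{2c\Xi_{\tau'}}\mid\mathcal F_{s\wedge\tau}]\le1$.
\end{proof}

\begin{proposition}\label{apriori}
Assume {\bf(C1)}--{\bf(C4)} with $\beta_3\le\beta_*$.

{\rm(i)} Every admissible solution of \eqref{BSDE} satisfies $|Y_s|\le m(s,X_s)$ for all $s\ge t$.

{\rm(ii)} Let $R>r(t,x)$. If $(Y,Z)$ and $(Y',Z')$ solve \eqref{BSDE} on $[t,\tau_R]$ and satisfy the bound in {\rm(i)} there, then
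\[
|Y_s-Y_s'|\le8\bar m(R)R^{-k}\big(r(s,X_s)^k+N\big),\qquad s\in[t,\tau_R].
\]
\end{proposition}

\begin{proof}
(i) Fix $\varepsilon\in(0,\varepsilon_0]$, and take $R$ so large that $\pi(R)\le\varepsilon R^q$. Let $\psi$ be as in Lemma \ref{barrier}, and let $\Xi_s=Y_s-\psi(s,X_s)$. Then $\Xi_{\tau_R}\le0$ and $\zeta=Z-D\psi\,\sigma$. Since $D\psi\,\sigma$ is bounded on $\{r\le R\}$, on $\{\Xi>0\}$ we have
\[
\Delta\le-\varepsilon+C(1+|\zeta|)|\zeta|\le c|\zeta|^2,
\]
with constants depending on $R$ and $\varepsilon$. Lemma \ref{maxprinciple} gives $Y\le m+\varepsilon(r^q+M+1)$ along $X$ on $[t,\tau_R]$. Let $R\to\infty$ and then $\varepsilon\to0$. The lower bound follows by applying this to $(-Y,-Z)$, since the assumptions are preserved when $g(y,z)$ is replaced by $-g(-y,-z)$.

(ii) Apply Lemma \ref{key} with $\delta=4\bar m(R)R^{-k}$, and let $\Xi_s=\phi(Y_s)-Y_s'-P(s,X_s)$. At time $\tau_R$ the inequality $\delta r^k<4\bar m(r)$ fails, so $\Xi_{\tau_R}\le0$. By It\^o's formula, $\Delta$ is the left-hand side of \eqref{keyineq} evaluated at $(y,z,y',z')=(Y,Z,Y',Z')$, and the martingale integrand is the corresponding $\zeta$. Lemma \ref{maxprinciple} gives $Y-Y'\le\phi(Y)-Y'\le P$. Now exchange the two solutions.
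\end{proof}

We next introduce the truncated data. For a large integer $j$, let $\chi_j=(j+1-r)^+\wedge1$ and $\Lambda_j=\bar m(j)\max_{[0,j]}\rho$, and set
\[
b_j=\chi_j^2b,\qquad\sigma_j=\chi_j\sigma,\qquad
g_j(t,x,y,z,a)=\chi_j\,g\big(t,x,(-\Lambda_j)\vee(y\wedge\Lambda_j),z,a\big).
\]
These data satisfy (C1)--(C4) with the same $\rho,r,K,L,\beta_1,\beta_2,\beta_3$. They vanish for $(t,x)$ outside a compact set, and in particular for $t\ge j$. The functions $b_j,\sigma_j$ are uniformly Lipschitz in $x$, and $|g_j|\le C_j(1+|z|^2)$. Let $f_j$ and $X^j$ be the corresponding generator and state. Then
\begin{equation}\label{agree}
(b_j,\sigma_j,f_j)=(b,\sigma,f)\qquad\text{when }r\le j\text{ and }|y|\le\bar m(j).
\end{equation}

We use Kobylanski's existence theorem \cite[Theorem 2.3]{Ko} in the following form. On a finite interval, a BSDE with bounded terminal value and generator $-\rho(s)y+F(s,\omega,y,z)$, where $F$ is progressively measurable, continuous in $(y,z)$ and bounded by $C(1+|z|^2)$, has a solution with $Y$ bounded. Apply it on $[t,j]$ with terminal value zero, and set the solution equal to $(0,0)$ after time $j$. This gives a solution $(Y^j,Z^j)$ of the truncated BSDE on $[t,\infty)$ with $Y^j$ bounded. By Proposition \ref{apriori} it is the only admissible solution, and $|Y^j_s|\le m(s,X^j_s)$.

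\begin{lemma}\label{wellposed}
Assume {\bf(C1)}--{\bf(C4)} with $\beta_3\le\beta_*$. Then \eqref{BSDE} has a unique admissible solution. For $j>r(t,x)$ and every control,
\begin{equation}\label{rate}
|Y_t|\le m(t,x),\qquad|Y_t-Y^j_t|\le8\bar m(j)j^{-k}\big(r(t,x)^k+N\big),\qquad\mathbb P\text{-a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness of $Y$, and hence of $Z$, follows from Proposition \ref{apriori} by letting $R\to\infty$.

Let $i\ge j>r(t,x)$. By \eqref{agree}, on $[t,\tau_j]$ we have $X^i=X^j=X$, and both $(Y^i,Z^i)$ and $(Y^j,Z^j)$ solve \eqref{BSDE}. Proposition \ref{apriori}(ii) applies with $R=j$. It shows that $Y^j$ converges, uniformly in $(s,\omega)$ on each $[t,\tau_R]$, to a continuous adapted process $Y$ satisfying $|Y_s|\le m(s,X_s)$ and \eqref{rate}.

Fix $R$. On $[t,\tau_R]$ we have $|f(s,X_s,Y^j_s,Z^j_s,a_s)|\le C(1+|Z^j_s|^2)$, with $C$ independent of $j\ge R$. It\^o's formula for $e^{4CY^j}$ gives $\sup_{j\ge R}\E\int_t^{\tau_R}|Z^j|^2\md s<\infty$. Let $e_{ij}$ be the uniform norm of $Y^i-Y^j$ on $[t,\tau_R]$. It\^o's formula for $|Y^i-Y^j|^2$ then gives
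\[
\E\int_t^{\tau_R}|Z^i-Z^j|^2\md s\le e_{ij}^2+2Ce_{ij}\,\E\int_t^{\tau_R}(2+|Z^i|^2+|Z^j|^2)\,\md s\longrightarrow0.
\]
Thus $Z^j$ converges in $L^2$ on each $[t,\tau_R]$ to a process $Z$. The generator terms converge in measure and are uniformly integrable. Hence $(Y,Z)$ solves \eqref{BSDE}.
\end{proof}

\section{The Infinite Horizon Game and Its HJBI Equations}

We use the formulation of the game given in \cite{BL,HW}.

\begin{definition}
Let $\mathcal U_t$ and $\mathcal V_t$ be the sets of progressively measurable processes on $[t,\infty)$ with values in $U$ and $V$, identified when equal $\md s\otimes\md\mathbb P$-a.e. A map $\alpha:\mathcal V_t\to\mathcal U_t$ is a nonanticipative strategy if, for every stopping time $S\ge t$, controls that agree a.e.\ up to $S$ have images that agree a.e.\ up to $S$. These maps form the set $\mathcal A_t$. The set $\mathcal B_t$ of nonanticipative strategies $\beta:\mathcal U_t\to\mathcal V_t$ is defined in the same way.
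\end{definition}

Assume $\beta_3\le\beta_*$, and let $Y^{t,x;u,v}$ be the solution given by Lemma \ref{wellposed} for $a=(u,v)$. The lower and upper value functions are
\[
\underline W(t,x)=\essinf_{\beta\in\mathcal B_t}\esssup_{u\in\mathcal U_t}Y_t^{t,x;u,\beta(u)},\qquad
\overline W(t,x)=\esssup_{\alpha\in\mathcal A_t}\essinf_{v\in\mathcal V_t}Y_t^{t,x;\alpha(v),v}.
\]
The lower HJBI equation on $[0,\infty)\times\R^n$ is
\begin{equation}\label{HJBI}
\partial_tW+\sup_{u\in U}\inf_{v\in V}\big\{\cL^{u,v}W+f(t,x,W,DW\sigma(t,x,u,v),u,v)\big\}=0.
\end{equation}
By the definition of $f$, this is the equation of \cite{HW}. We supplement it with the condition
\begin{equation}\label{BC}
\lim_{t+|x|\to\infty}\frac{W(t,x)}{r(t,x)^q}=0.
\end{equation}

\begin{definition}
A real upper semicontinuous function $w$ is a viscosity subsolution of \eqref{HJBI} if
\[
\partial_t\varphi+\sup_u\inf_v\{\cL^{u,v}\varphi+f(t,x,w,D\varphi\,\sigma,u,v)\}\ge0
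\]
at every local maximum of $w-\varphi$ relative to $[0,\infty)\times\R^n$, for every $\varphi\in C^{1,2}$. Supersolutions are lower semicontinuous and satisfy the opposite inequality at local minima. A viscosity solution is both a subsolution and a supersolution.
\end{definition}

As usual, smooth compactly supported test functions give the same notion. We shall also consider \eqref{HJBI} with other continuous generators in place of $f$. If $\phi\in C^2(\R)$ and $\phi'>0$, define $f^\phi$ by
\begin{equation}\label{transform}
f^\phi(t,x,\phi(y),\phi'(y)z,a)=\phi'(y)f(t,x,y,z,a)-\tfrac12\phi''(y)|z|^2.
\end{equation}
If $(Y,Z)$ solves the BSDE with generator $f$, then $(\phi(Y),\phi'(Y)Z)$ solves the one with generator $f^\phi$. Likewise, $w$ is a subsolution (supersolution) for $f$ if and only if $\phi(w)$ is one for $f^\phi$. To see this, compose the test functions with $\phi$, and note that the positive factor $\phi'(w)$ commutes with $\sup_u\inf_v$.

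\begin{theorem}\label{main}
Assume {\bf(C1)}--{\bf(C4)} with $\beta_3\le\beta_*$, where $\beta_*>0$ is the constant of Lemma \ref{key}, which depends only on $(p,K,L,\rho_0)$. Then $\underline W$ is deterministic and continuous, and $|\underline W|\le m$, with $m$ given by \eqref{m}. It is the unique viscosity solution of \eqref{HJBI} that satisfies \eqref{BC}.

In particular, if $\beta_3=0$, then $|\underline W(t,x)|\le\int_t^\infty\beta_1+\beta_2/\rho_0$.
\end{theorem}

\begin{proof}
We use Theorem \ref{comparison} below, whose proof does not involve the game. We also use the following result of \cite[Sections 3 and 4]{BL}. On a finite interval $[0,T]$, suppose that the state coefficients and the generator are continuous and uniformly Lipschitz in $x$ and in $(x,y,z)$, respectively, and that the terminal payoff is Lipschitz. Then the lower and upper values are deterministic and continuous on $[0,T]\times\R^n$, and they solve their HJBI equations on $[0,T)\times\R^n$ in the viscosity sense.

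Fix $j$, put $T=j$, and let $W^j$ be the lower value for the truncated data. It vanishes for $t\ge T$. For $t<T$ the payoff $Y^j_t$ depends only on the controls on $[t,T]$. A nonanticipative strategy on $[t,\infty)$ restricts to one on $[t,T]$, and every strategy on $[t,T]$ arises in this way, by extension with a constant control. Hence $W^j$ is also the lower value of the game on $[t,T]$ with terminal payoff zero.

The function $g_j(\cdot,0,0,\cdot)$ is bounded, so the truncated data also satisfy (C4) with $\beta_1=\beta_3=0$ and another $\beta_2$. Proposition \ref{apriori}(i) therefore gives $|Y^j|\le\Lambda$, where $\Lambda$ does not depend on $(t,x,u,v)$.

\medskip\noindent\emph{Step 1.} We construct a bounded subsolution $w^+$ of the truncated equation such that $W^j(t,x)\le w^+(t,x)$ a.s.\ for each $(t,x)$.

Choose $C>0$ such that, for $t\le T$,
\[
f_j\le C(1+|z|^2)\ \text{ if }y\ge-\Lambda,\qquad f_j\ge-C(1+|z|^2)\ \text{ if }y\le\Lambda.
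\]
Let $\phi(y)=e^{2Cy}$ and $c=\phi(-\Lambda)$. By \eqref{transform}, the continuous function
\[
F(t,x,y,z,a)=f_j^\phi(t,x,y\vee c,z,a)-2C^2(y\vee c)
\]
is nonpositive. Writing $\xi=(t,x,y,z,a)$ with $t\le T$, put
\[
F_l(\xi)=\sup_{\xi'}\big\{F(\xi')\vee(-l)-l\operatorname{dist}(\xi,\xi')\big\},\qquad l\ge1.
\]
These functions are bounded and Lipschitz. They decrease to $F$, and the convergence is locally uniform by Dini's theorem.

Let $\widetilde W_l$ be the lower value on $[0,T]$ with state coefficients $b_j,\sigma_j$, generator $F_l+2C^2y$ and terminal payoff $1$. It is bounded, and by \cite{BL} it is a deterministic continuous viscosity solution of its equation. For $y\ge c$ we have $F_l+2C^2y\ge f_j^\phi$. The comparison theorem for BSDEs requires only one of the two generators to be Lipschitz. It shows that the payoffs of these games decrease in $l$ and dominate $\phi(Y^j_t)$. Hence
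\[
\widetilde W_l\ge\widetilde W_{l+1}\ge\phi(W^j)\ge c\qquad\text{a.s.}
\]
The limit $\widetilde W$ is bounded and upper semicontinuous, and $\widetilde W(T,\cdot)=1$. By stability of viscosity subsolutions \cite[Section 6]{CIL}, it is a subsolution for $f_j^\phi$ on $[0,T)\times\R^n$. Therefore $w^+=\phi^{-1}(\widetilde W)$ is a bounded subsolution for $f_j$ there.

Extend $w^+$ by zero for $t>T$. The extension is upper semicontinuous. If $w^+-\varphi$ has a local maximum at a point with $t\ge T$, then $\partial_t\varphi\ge0$ there, and all other terms of the truncated equation vanish. Thus $w^+$ is a subsolution on $[0,\infty)\times\R^n$.

\medskip\noindent\emph{Step 2.} We show that $W^j$ is a deterministic viscosity solution of the truncated equation.

Repeat Step 1 with $\phi(y)=-e^{-2Cy}$, with $y\wedge\phi(\Lambda)$ in place of $y\vee c$, and with terminal payoff $-1$. Now $F\ge0$, and we approximate it from below. This gives a bounded supersolution $w^-$ with $w^-\le W^j$ a.s. Theorem \ref{comparison}, applied to the truncated data, gives $w^+\le w^-$. Therefore $W^j=w^+=w^-$, and this function is deterministic and continuous.

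\medskip\noindent\emph{Step 3.} We remove the truncation. The bounds \eqref{rate} do not depend on the controls. Hence $|\underline W|\le m$ and
\[
|\underline W(t,x)-W^j(t,x)|\le8\bar m(j)j^{-k}\big(r(t,x)^k+N\big)\qquad\text{a.s., for }j>r(t,x).
\]
So $\underline W$ is deterministic and is the locally uniform limit of $W^j$. Since $|W^j|\le m$, \eqref{agree} shows that $W^j$ solves \eqref{HJBI} in $\{r<j\}$. By stability, $\underline W$ is a viscosity solution of \eqref{HJBI}. It satisfies \eqref{BC} because $m=o(r^q)$. Uniqueness is a consequence of Theorem \ref{comparison}.
\end{proof}

\begin{theorem}\label{comparison}
Assume {\bf(C1)}--{\bf(C4)} with $\beta_3\le\beta_*$. Let $w_1$ be a subsolution and $w_2$ a supersolution of \eqref{HJBI}, with
\[
\limsup_{t+|x|\to\infty}\frac{w_1}{r^q}\le0\le\liminf_{t+|x|\to\infty}\frac{w_2}{r^q}.
\]
Then $w_1\le w_2$ on $[0,\infty)\times\R^n$.
\end{theorem}

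\begin{proof}
\emph{Step 1.} We show that $w_1\le m$ and $w_2\ge-m$. Fix $\varepsilon\in(0,\varepsilon_0]$. For large $R$, the function $\psi$ of Lemma \ref{barrier} dominates $w_1$ on $\{r=R\}$. A positive maximum of $w_1-\psi$ over $\{r\le R\}$ would be attained in $\{r<R\}$, where the subsolution inequality contradicts that lemma. Hence $w_1\le m+\varepsilon(r^q+M+1)$ on $\{r\le R\}$. Let $R\to\infty$ and then $\varepsilon\to0$. Since Lemma \ref{barrier} holds for every $a$, the symmetric argument applies to $-w_2$.

\medskip\noindent\emph{Step 2.} Fix $\delta>0$, and take $\phi,P$ from Lemma \ref{key}. It suffices to prove that $\phi(w_1)-w_2\le P$. Indeed, this gives $w_1-w_2\le2\delta(r^k+N)$, and $\delta$ is arbitrary.

Suppose that it fails. By Step 1 and Lemma \ref{key}, the set where $\phi(w_1)-w_2-P>0$ is bounded. So this upper semicontinuous function has a positive maximum at some point $(\hat t,\hat x)$. Put
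\[
\Psi_i(t,x,x')=P(t,x)+|t-\hat t|^4+|x-\hat x|^4+\tfrac i2|x-x'|^2.
\]
Let $(t_i,x_i,x_i')$ maximize $\phi(w_1(t,x))-w_2(t,x')-\Psi_i$ over a fixed compact relative neighbourhood of $(\hat t,\hat x,\hat x)$. Write $y_i=w_1(t_i,x_i)$ and $y_i'=w_2(t_i,x_i')$. By \cite[Proposition 3.7]{CIL} and semicontinuity,
\begin{equation}\label{limits}
(t_i,x_i,x_i')\to(\hat t,\hat x,\hat x),\quad i|x_i-x_i'|^2\to0,\quad y_i\to w_1(\hat t,\hat x),\quad y_i'\to w_2(\hat t,\hat x).
\end{equation}

We claim that for each large $i$ there is $a_i\in A$ such that, at $(t_i,x_i,x_i')$,
\begin{equation}\label{twopoint}
\begin{aligned}
0\le{}&\partial_t\Psi_i+D_x\Psi_i\,b+D_{x'}\Psi_i\,b'+\tfrac12\tr\big(\Sigma\Sigma^\top D^2_{(x,x')}\Psi_i\big)\\
&+f^\phi(t_i,x_i,\phi(y_i),D_x\Psi_i\,\sigma,a_i)-f(t_i,x_i',y_i',-D_{x'}\Psi_i\,\sigma',a_i).
\end{aligned}
\end{equation}
Here $b,\sigma$ are evaluated at $(t_i,x_i,a_i)$, $b',\sigma'$ denote their values at $(t_i,x_i',a_i)$, and $\Sigma=\binom{\sigma}{\sigma'}$.

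This is a standard consequence of the theorem on sums. We give the argument so as to include the case $t_i=0$. Keep $i$ fixed. Adding a quartic term to $\Psi_i$, which does not change \eqref{twopoint}, we may assume that the maximum is strict. The functions
\[
\phi(w_1(t,x))-w_2(s,x')-\Psi_i(t,x,x')-\tfrac l2(t-s)^2
\]
have local maximum points tending to $(t_i,x_i,t_i,x_i')$ as $l\to\infty$, and the values of $w_1,w_2$ at these points tend to $y_i,y_i'$.

Apply \cite[Theorem 3.2]{CIL} on the locally compact set $[0,\infty)\times\R^n$, with its free parameter small enough. It provides a limiting superjet of $\phi(w_1)$ and a limiting subjet of $w_2$. Their first-order parts are $(\partial_t\Psi_i+l(t-s),D_x\Psi_i)$ and $(l(t-s),-D_{x'}\Psi_i)$, and their spatial second-order parts $Q_1,Q_2$ satisfy
\[
\operatorname{diag}(Q_1,-Q_2)\le D^2_{(x,x')}\Psi_i+l^{-1}I.
\]
Subtract the two viscosity inequalities, and use $\sup\inf F_1-\sup\inf F_2\le\max_A(F_1-F_2)$. The terms $l(t-s)$ cancel, and $Q_1,Q_2$ are eliminated by the matrix inequality. Letting $l\to\infty$ along a subsequence on which the maximizing elements of $A$ converge proves \eqref{twopoint}.

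\medskip\noindent\emph{Step 3.} Define $z_i,z_i'$ by $\phi'(y_i)z_i=D_x\Psi_i\,\sigma$ and $z_i'=-D_{x'}\Psi_i\,\sigma'$. By \eqref{limits} and the local Lipschitz continuity of $\sigma$,
\[
\zeta_i:=\phi'(y_i)z_i-z_i'-DP\,\sigma=i(x_i-x_i')^\top(\sigma-\sigma')+o(1)\longrightarrow0.
\]
In particular $|z_i'|\le C(1+|z_i|)$. The terms on the right in the first line of \eqref{twopoint} add up to
\[
\partial_tP+\cL^{a_i}P+i(x_i-x_i')\cdot(b-b')+\tfrac i2|\sigma-\sigma'|^2+o(1)=\partial_tP+\cL^{a_i}P+o(1).
\]
By \eqref{modulus}, replacing $x_i'$ by $x_i$ in $f(t_i,x_i',y_i',z_i',a_i)$ causes an error $o(1)(1+|z_i|^2)$. For large $i$, \eqref{contact} holds at $(t_i,x_i,y_i,y_i')$, by \eqref{limits}, Step 1 and $m+1\le\bar m(r)$. Therefore \eqref{twopoint}, \eqref{transform} and \eqref{keyineq} give
\[
0\le(-\delta+o(1))(1+|z_i|^2)+C_\delta|\zeta_i|^2,
\]
which is false for large $i$.
\end{proof}

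\begin{remark}
(i) The hypotheses of \cite{HW} imply (C1)--(C4) for every $p\in(1,2]$, with $r_0=\jp{x}$ and $\beta_3=0$. Their dissipativity-type condition (H4) is not used. Their bounded BSDE solutions are admissible, so the two games coincide. The last bound in Theorem \ref{main} gives their boundary condition $e^{-\int_0^T\rho}\,\underline W(T,\cdot)\to0$ uniformly, and also $\underline W(T,\cdot)\to0$ uniformly when $\beta_2=0$.

(ii) Since $\beta_*$ does not depend on $\beta_1,\beta_2$, no smallness condition is needed for payoffs bounded by $\beta_1(t)+C+o(\Theta(r))$. If $g$ is Lipschitz in $z$, then $p$ may be taken close to $1$. In that case payoffs of any polynomial growth in $r$ are allowed, and uniqueness holds among all solutions of polynomial growth in $r$.

(iii) A Lipschitz term may be added to the payoff even when $p=2$. Suppose that $b,\sigma$ are bounded, $r_0=\jp{x}$, $\rho$ is constant and $g=\ell(x)+g_1(t,x,z,a)$. Here $\ell$ is Lipschitz, and $g_1$ satisfies (C3) and (C4) with $\beta_3=0$. Let $\bar w$ be a mollification of $\ell/\rho$. Subtracting $\bar w$ from the unknown replaces $g$ by
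\[
\ell-\rho\bar w+\cL^a\bar w+g_1(t,x,z+D\bar w\,\sigma,a),
\]
which satisfies (C3) and (C4) with $\beta_3=0$. So Theorems \ref{main} and \ref{comparison} apply after this subtraction.
\end{remark}

\begin{corollary}
Under the assumptions of Theorem \ref{main}, Theorems \ref{main} and \ref{comparison} hold for $\overline W$ and the upper HJBI equation, in which $\sup_u\inf_v$ is replaced by $\inf_v\sup_u$. If the two Hamiltonians coincide (the Isaacs condition), then $\underline W=\overline W$.
\end{corollary}

\begin{proof}
The estimates of Section 2 hold for every $a\in A$, and the properties of $\sup\inf$ used above are shared by $\inf\sup$. The last assertion follows from uniqueness.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{main}, suppose that $b,\sigma,g,\rho$ do not depend on $t$. Then $\underline W$ does not depend on $t$, and it is the unique viscosity solution of growth $o(r_0^q)$ of
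\[
-\rho w+\sup_{u}\inf_{v}\{\cL^{u,v}w+g(x,\rho w,Dw\,\sigma,u,v)\}=0\qquad\text{in }\R^n.
\]
The same holds for $\overline W$ and the upper equation.
\end{corollary}

\begin{proof}
We use the shift argument of \cite{HW}. For $h>0$, the continuous function $\underline W(\cdot+h,\cdot)$ satisfies \eqref{BC} and solves \eqref{HJBI} for $t>0$. The viscosity inequalities extend to $t=0$ by adding $\pm\varepsilon/t$ to a test function with a strict extremum and letting $\varepsilon\to0$. By uniqueness, this function equals $\underline W$. Finally, a function of $x$ alone solves \eqref{HJBI} if and only if it solves the stationary equation.
\end{proof}

\section{Optimality of the Growth Conditions}

In this section there are no controls, $b=0$, $\sigma=I$, $\rho=1$ and $r_0=\jp{x}$. The generator depends only on $(x,z)$. The time-independent solutions of \eqref{HJBI} are the solutions of
\begin{equation}\label{elliptic}
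\tfrac12\Delta w+g(x,Dw)-w=0\qquad\text{in }\R^n.
\end{equation}

\begin{theorem}\label{sharp}
Let $n=d=2$ and $p\in(1,2]$. There is a smooth function $g(x,z)$ satisfying {\bf(C3)} such that \eqref{elliptic} has two distinct smooth solutions $w_1,w_2$, and
\[
|g(x,0)|+|w_1(x)|+|w_2(x)|\le C\big(1+\Theta(\jp{x})\big).
\]
For every initial point, the BSDE \eqref{BSDE} has two distinct admissible solutions.

Consequently, the restriction on $\beta_3$ cannot be removed from Lemma \ref{wellposed}, Theorem \ref{main} or Theorem \ref{comparison}. Nor can $\Theta$ in {\bf(C4)} be replaced by a nonnegative function $\widetilde\Theta$ with $\widetilde\Theta/\Theta\to\infty$, however small $\beta_3>0$ is.
\end{theorem}

\begin{proof}
Write $x=(x_1,x_2)$, $F(x)=1+\Theta(\jp{x})$ and $\nu=q-1=1/(p-1)$. The constants $c,C>0$ depend only on $p$.

\medskip\noindent\emph{Step 1.} We define the two solutions. Let $\ell$ and $h_0$ be the following functions of $x_1$:
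\[
\begin{array}{lll}
\ell=\jp{x_1}^{-1},\quad&h_0=\displaystyle\int_0^{x_1}\jp{s}^{\alpha-1}\md s,\quad\alpha=\min\Big\{1,\frac{q-2}p\Big\},\quad&\text{if }p<2,\\[3mm]
\ell=\jp{x_1}^{-2},&h_0=\arctan x_1,&\text{if }p=2.
\end{array}
\]
In both cases,
\begin{equation}\label{h0}
0<h_0'\le1,\qquad\ell|h_0|+|h_0''|\le Ch_0',\qquad|h_0|^p\le CF.
\end{equation}
Put
\[
w_1(x)=\int_0^{x_2}\big(\ell(x_1)^2+s^2\big)^{-\nu/2}\md s,\qquad h(x)=\frac{h_0(x_1)}{\cosh x_2},\qquad w_2=w_1+h,
\]
and let $G_i=w_i-\frac12\Delta w_i$. We must find $g$ such that $g(x,Dw_i)=G_i$ for $i=1,2$.

If $p<2$, then $\nu>1$ and $|w_1|\le C\ell^{1-\nu}=C\jp{x_1}^{q-2}$. If $p=2$, then $w_1=\operatorname{arsinh}(\jp{x_1}^2x_2)$. Together with \eqref{h0}, this gives
\begin{equation}\label{size}
|w_1|+|h|+|Dh|^p\le CF.
\end{equation}

\medskip\noindent\emph{Step 2.} We prove that
\begin{equation}\label{compatible}
|G_1|\le C(F+|Dw_1|^p),\qquad|G_2-G_1|\le C\jp{Dw_1}^{p-1}|Dh|.
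\end{equation}
Since $|(\ell^2)'|+|(\ell^2)''|\le C\ell^2$, differentiation under the integral gives $|\partial_{11}w_1|\le C|w_1|$. Since $\nu p=\nu+1$,
\[
|\partial_{22}w_1|\le\nu(\ell^2+x_2^2)^{-(\nu+1)/2}=\nu(\partial_2w_1)^p.
\]
This proves the first inequality. For the second, \eqref{h0} gives
\[
|G_2-G_1|\le C\,\frac{h_0'+|h_0|}{\cosh x_2},\qquad
|Dh|\ge c\,\frac{h_0'+|h_0|(\ell+|\tanh x_2|)}{\cosh x_2}>0.
\]
On the other hand,
\[
\jp{Dw_1}^{p-1}\ge\max\big\{1,(\ell^2+x_2^2)^{-1/2}\big\}\ge\frac c{\ell+|\tanh x_2|}.
\]
These three bounds imply the second inequality in \eqref{compatible}.

\medskip\noindent\emph{Step 3.} We construct $g$. Let $J(z)=\jp{z}^{p-1}z$. Then $|DJ(z)|\le C\jp{z}^{p-1}$, and
\begin{align*}
(J(z)-J(z'))\cdot(z-z')={}&\tfrac12\big(\jp{z}^{p-1}+\jp{z'}^{p-1}\big)|z-z'|^2\\
&+\tfrac12\big(\jp{z}^{p-1}-\jp{z'}^{p-1}\big)(|z|^2-|z'|^2).
\end{align*}
The last term is nonnegative. Hence $\xi_i=J(Dw_i)$ satisfy $|\xi_2-\xi_1|\ge\frac12\jp{Dw_1}^{p-1}|Dh|>0$. By \eqref{compatible}, the smooth vector field
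\[
\vartheta=(G_2-G_1)\frac{\xi_2-\xi_1}{|\xi_2-\xi_1|^2}
\]
is bounded. Put $S_i=F+\jp{\xi_i}$, which is comparable to $F+|Dw_i|^p$. By \eqref{compatible} and \eqref{size}, $|G_1|\le CS_1$ and $S_2\ge c_0S_1$ for some $c_0\in(0,1]$.

Choose a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,c_0/2]$ and to $1$ on $[c_0,\infty)$. Define
\[
\hat g(x,\xi)=\chi\Big(\frac{F(x)+\jp{\xi}}{S_1(x)}\Big)\Big[G_1(x)+\vartheta(x)\cdot(\xi-\xi_1(x))\Big],\qquad g(x,z)=\hat g(x,J(z)).
\]
The cutoff equals $1$ at $\xi_1$ and at $\xi_2$. Hence $g(x,Dw_i)=G_i$, and both $w_i$ solve \eqref{elliptic}.

The square bracket is bounded in absolute value by $C(S_1+|\xi|)$, and $|\xi|\le S_1$ wherever $\chi'\ne0$. Thus $|D_\xi\hat g|\le C$, which gives the Lipschitz condition in (C3). If $x$ stays in a compact set and $|z|$ is large, the cutoff equals $1$. Therefore $|D_xg|\le C_R(1+|z|^2)$ for $|x|\le R$, which gives \eqref{modulus}. If $g(x,0)\ne0$, then $S_1\le2(F+1)/c_0$. Hence $|g(x,0)|\le CF$.

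Finally, let $X_s=x+B_s-B_t$. By It\^o's formula, the pairs $(w_i(X),Dw_i(X))$ solve \eqref{BSDE}. They are admissible by \eqref{size}, and they are distinct because $h(X_s)\ne0$ a.s.\ for $s>t$. For the last assertion of the theorem, note that if $\widetilde\Theta/\Theta\to\infty$, then for every $\beta_3>0$ there is $\beta_2$ with $C(1+\Theta)\le\beta_2+\beta_3\widetilde\Theta$.
\end{proof}

\begin{remark}
The class $o(r^q)$ in \eqref{BC} cannot be enlarged to $O(r^q)$, even for zero payoff. This obstruction is already present for convex equations; compare \cite{KL}. For an example in the present setting, take $n=d=1$ and
\[
w(x)=\int_0^x\jp{s}^{q-1}\md s,\qquad g(x,z)=\frac{w(x)-\frac12w''(x)}{\jp{x}^q}\,|z|^p.
\]
The coefficient of $|z|^p$ is smooth and bounded, so (C3) holds, and (C4) holds with $\beta_1=\beta_2=\beta_3=0$. Since $|w'|^p=\jp{x}^q$, both $0$ and $w$ solve \eqref{elliptic}, and $|w|\le\jp{x}^q$.
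\end{remark}

\end{document}
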